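# A Perturbation Theorem for Linear Equations with Smaller Second-Order Overestimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We sharpen Rohn's componentwise bounds for a square linear system with perturbed data. His hypothesis on the approximate inverses $R$ and $M$ is kept, and the new bounds are never wider than his. For exact inverses, we estimate the overestimation by $\theta$ times an explicit second-order term, plus a third-order term. Rohn's bounds require $\theta=2$. A closed formula of cost $O(n^3)$ achieves $\theta=1$, and it is accurate to third order if the unperturbed solution has no zero entry. Semidefinite programming achieves, in polynomial time, any $\theta$ above a constant $\gamma\in[0.207,0.248]$. Assuming the Unique Games Conjecture, achieving any $\theta<\gamma$ is NP-hard.

**Keywords:** Linear equations, perturbation, Hansen–Bliek–Rohn bounds, overestimation, semidefinite programming.

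---

With exact inverses, the bounds of Rohn's theorem [1] are optimal for the preconditioned system, but preconditioning enlarges the solution set. We identify this loss, up to third-order terms, by means of a bilinear maximization over sign vectors. This leads to tighter bounds and, under a complexity assumption, to the best worst-case second-order constant attainable in polynomial time.

Notation: absolute values, maxima and inequalities of vectors and matrices are taken entrywise. We write $e$ for the vector of ones, $T_y$ for the diagonal matrix with diagonal $y$, $\varrho$ for the spectral radius, and $\|B\|=\sum_{j,k}|B_{jk}|$. A sign vector has entries $\pm1$. For $n\times n$ matrices $A_c$, $\Delta\ge0$ and vectors $b_c$, $\delta\ge0$, let
$$\Sigma=\{x:\ Ax=b\text{ for some }A,b\text{ with }|A-A_c|\le\Delta,\ |b-b_c|\le\delta\}.$$
For a triple $P=(\lambda,\mu,B)$ of two vectors and a matrix of matching sizes, put
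$$\operatorname{opt}P=\max\{\lambda^Ty+\mu^Tz+z^TBy:\ y,z\text{ sign vectors}\},$$
$$\operatorname{sdp}P=\max\Big\{\sum_k\lambda_k\langle\xi,\eta_k\rangle+\sum_j\mu_j\langle\xi,\zeta_j\rangle+\sum_{j,k}B_{jk}\langle\zeta_j,\eta_k\rangle\Big\}.$$
The second maximum is over Euclidean unit vectors $\xi,\eta_k,\zeta_j$ with $\langle\xi\pm\zeta_j,\xi\pm\eta_k\rangle\ge0$ for all $j,k$ and all four choices of signs. Finally, $\gamma$ is the supremum of $(\operatorname{sdp}P-\operatorname{opt}P)/\|B\|$ over triples of all sizes with $B\ne0$.

**Theorem.** *Suppose that $R$ and $M\ge0$ satisfy*
$$MG+I\le M,\qquad G=|I-RA_c|+|R|\Delta. \tag{1}$$
*Write $M=D+N$, where $D$ is the diagonal part of $M$, and put*
$$c=Rb_c,\qquad a=G|c|+|R|\delta,\qquad d=Ma,$$
$$v=\max\{|c|-d,0\},\qquad \ell=\delta+\Delta v,\qquad w=|R|\ell,$$
$$\omega_i^\pm=\max_{|t|\le\ell}\big(\pm D(c+Rt)+N|c+Rt|\big)_i. \tag{2}$$

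*(i) All matrices $A$ with $|A-A_c|\le\Delta$ are nonsingular. For any vectors $u^+\ge\omega^+$ and $u^-\ge\omega^-$, any $x\in\Sigma$ and any $i$,*
$$\min\{\underset{\sim}{x}_i/\alpha_i,\ \underset{\sim}{x}_i/\beta_i\}\le x_i\le\max\{\tilde x_i/\alpha_i,\ \tilde x_i/\beta_i\}, \tag{3}$$
*where*
$$\begin{aligned}
\tilde x&=u^+-M|R|\Delta v, & \underset{\sim}{x}&=-u^-+M|R|\Delta v,\\
\alpha_i&=1+(|r_i|-r_i)m_i+h_i,\quad & \beta_i&=2m_i-1-(|r_i|+r_i)m_i-h_i,
\end{aligned}$$
*with $m_i=M_{ii}$, $r_i=(I-RA_c)_{ii}$ and $h_i=(M-MG-I)_{ii}$. Here $\beta_i\ge\alpha_i\ge1$.*

*(ii) Let $q=\max\{|c|,w\}$ and $s_j=c_j/q_j$, with $s_j=0$ if $q_j=0$. Let $P_i^\pm$ be the triple with entries $\lambda_k=\pm m_iR_{ik}\ell_k$, $\mu_j=N_{ij}c_j$, $B_{jk}=N_{ij}R_{jk}\ell_k$. The following choices satisfy $u^\pm\ge\omega^\pm$:*
$$u^\pm=\pm Dc+N|c|+Mw, \tag{A}$$
$$u^\pm=\pm Dc+Nq+|(NT_s\pm D)R|\,\ell, \tag{B}$$
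$$u_i^\pm=\min\{\text{the value in (B)},\ \pm m_ic_i+\operatorname{sdp}P_i^\pm\}. \tag{C}$$
*Choice (A) gives the bounds of [1]. Each later choice gives bounds at least as tight as the preceding one.*

*For the remaining assertions, let $A_c$ be nonsingular with $\varrho(|A_c^{-1}|\Delta)<1$, and take $R=A_c^{-1}$, $M=(I-G)^{-1}$. Let $E_i^+$ be the distance of the upper bound in (3) from $\max_{x\in\Sigma}x_i$, and $E_i^-$ the distance of the lower bound from $\min_{x\in\Sigma}x_i$.*

*(iii) We have*
$$E_i^\pm\le\theta\,(Na)_i+4(NGd)_i \tag{4}$$
*with $\theta=2$ for (A), $\theta=1$ for (B), and $\theta=\gamma$ for (C), and*
$$(\sqrt2-1)/2\le\gamma\le0.248 .$$
*For (B), the term $(Na)_i$ can be replaced by $\sum_jN_{ij}(1-s_j^2)w_j$, which vanishes if $|c_j|\ge w_j$ for all $j\neq i$. For each fixed $\varepsilon>0$, bounds that are at least as tight as (B) and satisfy (4) with $\theta=\gamma+\varepsilon$ can be computed from rational data in polynomial time.*

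*(iv) The $i$th upper (lower) bound given by (A) is attained if there are sign vectors $y,z$ with $z_i=1$ ($z_i=-1$) such that*
$$N_{ij}z_jc_j\ge0\quad\text{and}\quad M_{ij}z_jR_{jk}y_k\ge0\qquad\text{for all }j,k. \tag{5}$$
*If $\delta>0$, this condition is also necessary.*

*(v) For (A), the value $\theta=2$ cannot be lowered. Computing upper bounds on $\Sigma$ that satisfy (4) with a fixed $\theta\ge0$ is NP-hard if $\theta<1/22$. If the Unique Games Conjecture holds, it is NP-hard for every $\theta\in[0,\gamma)$. These statements remain true if the factor $4$ in (4) is replaced by any constant, and if the entries of $\Delta$ and $\delta$ must lie below a prescribed positive number.*

**Proof.** Replacing $b_c$ by $-b_c$ changes $\Sigma,c,s$ into $-\Sigma,-c,-s$. It interchanges the superscripts $+$ and $-$ in (2), (A), (B) and (C), and the two cases of (iv). We therefore treat upper bounds only and omit the superscript.

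1) We begin with some consequences of (1). If $p\ge0$ and $p\le Gp+p'$, then $Mp\le(M-I)p+Mp'$, so that $p\le Mp'$. If $Ax=0$ and $|A-A_c|\le\Delta$, then $|x|=|(I-RA)x|\le G|x|$, and hence $x=0$. Thus $A$ is nonsingular. Also $h_i\ge0$, so $\alpha_i\ge1$, and $\beta_i-\alpha_i=2((MG)_{ii}-m_i|r_i|)\ge0$.

Let $x\in\Sigma$, and put $S=I-RA_c$ and $t^0=A_cx-b_c$. Then
$$x=Sx+c+Rt^0,\qquad |t^0|\le\Delta|x|+\delta .$$
It follows that $|x-c|\le G|x|+|R|\delta\le G|x-c|+a$, whence $|x-c|\le d$. Consequently $v\le|x|\le v+2d$, and the vector $f=\Delta(|x|-v)$ satisfies
$$0\le f\le2\Delta d,\qquad \Delta|x|+\delta=\ell+f. \tag{6}$$

2) To prove (3), we split the residual $t^0$ and take absolute values of only one part. Let $t$ be the point of the box $[-\ell,\ell]$ nearest to $t^0$. By (6), $|t^0-t|\le f$. With $p=c+Rt$ we get $|x-Sx-p|\le|R|f$. Since $|S||x|+|R|f=G|x|-|R|\Delta v$, this gives
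$$\begin{aligned}
|x_j|&\le(G|x|-|R|\Delta v)_j+|p_j|\qquad(j\ne i),\\
x_i+|r_ix_i|-r_ix_i&\le(G|x|-|R|\Delta v)_i+p_i .
\end{aligned}$$
Multiply the inequality with index $j$ by $M_{ij}$ and sum over all $j$, including $i$. By (2), the terms containing $p$ add up to at most $\omega_i\le u_i$. Therefore
$$((M-MG)|x|)_i+m_i(x_i-|x_i|+|r_ix_i|-r_ix_i)\le\tilde x_i .$$
By (1), the first term is at least $(1+h_i)|x_i|$. So the left side is at least $\alpha_ix_i$ when $x_i\ge0$, and at least $\beta_ix_i$ when $x_i<0$. This proves (i).

3) We now compare the three choices with $\omega$. Note that $w\le a$, because $v\le|c|$.

Choice (A) satisfies $u\ge\omega$ by the triangle inequality. It yields $\tilde x=M(|c|+|R|\delta)+D(c-|c|)$, which is the vector used in [1]. In (2), take $t$ with $(Rt)_i=w_i$ and use $|c+Rt|\ge|c|-w$. This shows that
$$0\le u_i-\omega_i\le2(Nw)_i\qquad\text{for (A)}. \tag{7}$$

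For (B), we use the inequality
$$0\le q_j+s_j\tau-|c_j+\tau|\le(1-s_j^2)w_j\qquad(|\tau|\le w_j).$$
If $|c_j|\ge w_j$, the middle expression is zero. Otherwise it is concave and piecewise linear in $\tau$, vanishes at $\pm w_j$, and equals $(1-s_j^2)w_j$ at its only breakpoint $-c_j$. So the inequality holds in both cases. The $i$th entry of (B) is the maximum of the affine function $(D(c+Rt)+N(q+T_sRt))_i$ over $|t|\le\ell$. Hence
$$0\le u_i-\omega_i\le\sum_jN_{ij}(1-s_j^2)w_j\qquad\text{for (B)}. \tag{8}$$
Moreover, $|(NT_s+D)R|\ell\le NT_{|s|}w+Dw$ and $q+T_{|s|}w=|c|+w$. Thus (B) does not exceed (A).

The convex function in (2) attains its maximum at a vertex $t=T_y\ell$. Writing each absolute value as a maximum over a sign, we obtain
$$\omega_i=\max_{y,z:\ z_i=1}F(y,z)=m_ic_i+\operatorname{opt}P_i,\qquad F(y,z)=\sum_jM_{ij}z_j(c+RT_y\ell)_j, \tag{9}$$
where $y,z$ are sign vectors. The choice $\eta_k=y_k\xi$, $\zeta_j=z_j\xi$ shows that $\operatorname{sdp}\ge\operatorname{opt}$, and equality holds when $B=0$. The matrix of $P_i$ has $\|B\|=(Nw)_i$, so
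$$0\le u_i-\omega_i\le\gamma(Nw)_i\qquad\text{for (C)}. \tag{10}$$
The upper bound in (3) is increasing in $u_i$, and (ii) follows.

4) From here on the inverses are exact, so $G=|R|\Delta$, $MG=GM=M-I$, $\alpha_i=1$ and $\beta_i=2m_i-1$. We show that every $u\ge\omega$ satisfies
$$(u_i-\omega_i)/\beta_i\le E_i\le u_i-\omega_i+4(NGd)_i. \tag{11}$$
The function $\varphi(\tau)=|\tau|+m_i(\tau-|\tau|)$ is increasing and piecewise linear, with slopes $\beta_i$ and $1$. The upper bound in (3) equals $\varphi^{-1}(u_i-(MGv)_i)$. It stays valid when $u_i$ is replaced by $\omega_i$, which gives the left inequality in (11).

For the right one, take sign vectors $y,z$ with $z_i=1$, and put $g_k=\sum_jM_{ij}z_jR_{jk}$. The map $x\mapsto c+RT_y(\Delta|x|+\delta)$ is a contraction in the maximum norm with weights $Me>0$, because $GMe=Me-e$. Let $x$ be its fixed point, and write $|x|=T_{z'}x$ with a sign vector $z'$. Then
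$$(A_c-T_y\Delta T_{z'})x=b_c+T_y\delta,$$
so $x\in\Sigma$. By (6), $x=c+RT_y(\ell+f)$. Hence
$$\varphi(x_i)+(MG|x|)_i=m_ix_i+(N|x|)_i\ge\sum_jM_{ij}z_jx_j=F(y,z)+\sum_kg_ky_kf_k .$$
Substituting $MG|x|=MGv+M|R|f$, we arrive at
$$\varphi(x_i)\ge F(y,z)-(MGv)_i-\sum_k\big((M|R|)_{ik}-g_ky_k\big)f_k. \tag{12}$$

Now let $(y,z)$ be a maximizer in (9). The function $F$ depends on $y$ only through $\sum_kg_ky_k\ell_k$, so we may assume that $g_ky_k=|g_k|$ for every $k$. Furthermore,
$$|g_k|\ge m_i|R_{ik}|-(N|R|)_{ik}=(M|R|)_{ik}-2(N|R|)_{ik}.$$
By (6), the sum in (12) is thus at most $2(N|R|f)_i\le4(NGd)_i$. Since the slopes of $\varphi$ are at least $1$, this proves (11). Together with (7), (8), (10) and $w\le a$, it gives (4) and its refinement for (B).

The number $\operatorname{sdp}P_i$ is the maximum of a linear function of the off-diagonal entries of a Gram matrix. In these coordinates, the feasible set is convex, lies in the cube with sides $[-1,1]$, and contains a ball of inverse polynomial radius about the origin. If $(Nw)_i>0$, the ellipsoid method [2] therefore finds, in polynomial time, a rational number between $\operatorname{sdp}P_i$ and $\operatorname{sdp}P_i+\varepsilon(Nw)_i$. Using this number in (C) gives $\theta=\gamma+\varepsilon$. If $(Nw)_i=0$, then (B) already equals $\omega_i$ by (8).

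5) Next we prove (iv). Expand $F(y,z)-m_ic_i$ into the terms $N_{ij}z_jc_j$ and $M_{ij}z_jR_{jk}y_k\ell_k$. For (A), the sum of their absolute values is $u_i-m_ic_i$. If (5) holds, then $F(y,z)=u_i$ and $g_ky_k=(M|R|)_{ik}$ for all $k$. So (12) provides $x\in\Sigma$ with $\varphi(x_i)\ge\tilde x_i$, and the bound is attained.

Conversely, let $E_i=0$. Then $u_i=\omega_i$ by (11), so all the above terms are nonnegative at a maximizer in (9). If $\delta>0$, then $\ell>0$, and (5) follows.

6) To complete (iii), we estimate $\gamma$. The letters introduced in this part are local to it.

For the lower estimate, let $\lambda=\mu=0$ and $B=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $\operatorname{opt}P=2$ and $\|B\|=4$. Orthonormal vectors $\xi,\eta_1,\eta_2$ and $\zeta_{1,2}=(\eta_1\pm\eta_2)/\sqrt2$ show that $\operatorname{sdp}P\ge2\sqrt2$. Hence $\gamma\ge(\sqrt2-1)/2$.

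For the upper estimate, we apply the rounding of Raghavendra and Tan [3] to vectors attaining $\operatorname{sdp}P$. Write each $\eta_k$ and each $\zeta_j$ as $\nu\xi+\sigma\psi$, where $\sigma=\sqrt{1-\nu^2}$ and $\psi$ is a unit vector orthogonal to $\xi$ (enlarge the space if necessary). Define $t\in[-\infty,\infty]$ by $2\Phi(t)-1=\nu$, where $\Phi$ is the standard normal distribution function. Draw a single standard Gaussian vector $g$, and assign the sign $+1$ if $\langle g,\psi\rangle\le t$, and $-1$ otherwise.

This sign has mean $\nu$ and variance $\sigma^2$. The linear terms of the objective are therefore preserved in expectation. It suffices to prove that, for each pair $j,k$, the number
$$W=\langle\zeta_j,\eta_k\rangle-\mathbb E(z_jy_k)$$
satisfies $|W|\le0.248$.

Give the data of the two vectors the indices $1,2$, and put $\kappa=\langle\psi_1,\psi_2\rangle$. Then $W=\kappa\sigma_1\sigma_2-C$, where $C$ is the covariance of the two signs. If $\kappa\sigma_1\sigma_2=0$, then $W=0$. Negating one of the vectors negates $\kappa$ and $W$ and preserves the four constraints. So we may assume that $\kappa>0$ and that $t_1\ge t_2$ are finite. Expanding both signs in Hermite polynomials and applying the Cauchy–Schwarz inequality gives $C\le\kappa\sigma_1\sigma_2$ (Gebelein's inequality). Thus $W\ge0$.

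Put $X=(t_1+t_2)^2/4$, $Z=(t_1-t_2)^2/4$ and $L=(X+Z)/2$. The number $\nu^2$ is the Gaussian measure of the square $[-|t|,|t|]^2$. Comparison with the inscribed disc gives $1-\nu^2\le\exp(-t^2/2)$. It follows that
$$\sigma_1\sigma_2\le\exp(-L),\qquad \frac{d}{dt}\operatorname{artanh}(2\Phi(t)-1)\ge\sqrt{2/\pi}.$$
One of the four constraints reads $\kappa\sigma_1\sigma_2\le(1-\nu_1)(1+\nu_2)$. Therefore
$$\kappa\le\exp(\operatorname{artanh}\nu_2-\operatorname{artanh}\nu_1)\le\exp\big(-\sqrt{8Z/\pi}\big),$$
and so
$$Z\le\frac\pi8\ln^2\kappa\le\frac{\pi(1-\kappa)^2}{8\kappa}. \tag{13}$$
If $\kappa=1$, then $t_1=t_2$, the two signs coincide, and $W=0$. Assume now that $\kappa<1$.

The derivative of the bivariate normal distribution function with respect to the correlation is its density [4]. Hence
$$C=\frac2\pi\int_0^\kappa\exp\Big(-\frac X{1+\tau}-\frac Z{1-\tau}\Big)\frac{d\tau}{\sqrt{1-\tau^2}} .$$
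Let $\chi=\sqrt{(1-\kappa)/(1+\kappa)}$. The integrals of $1$, $1/(1+\tau)$ and $1/(1-\tau)$ against $d\tau/\sqrt{1-\tau^2}$ over $[0,\kappa]$ are $\arcsin\kappa$, $1-\chi$ and $1/\chi-1$. Apply the tangent inequality $\exp(-Y)\ge\exp(-L)(1+L-Y)$ under the integral, and substitute $X=2L-Z$. The result is
$$W\exp L\le\Big(\kappa-\frac2\pi\arcsin\kappa\Big)+\frac2\pi\Big(\chi+\frac1\chi-2\Big)Z+\frac2\pi(2-2\chi-\arcsin\kappa)L. \tag{14}$$

The expression $2-2\chi-\arcsin\kappa$ is the integral of the nonnegative function $2/(1+\tau)-1$ against the same measure. So the coefficient of $L$ is at most its value at $\kappa=1$, which is $4/\pi-1<0.274$.

Call the first term of (14) $k_1(\kappa)$. We have
$$\chi+1/\chi-2=2/\sqrt{1-\kappa^2}-2\le\kappa^2/(1-\kappa^2),$$
so by (13) the second term is at most $k_2(\kappa)=\kappa(1-\kappa)/(4(1+\kappa))$. The function $k_1$ increases up to $\sqrt{1-4/\pi^2}>2/3$, where it attains its maximum, which is less than $0.211$. The function $k_2$ attains its maximum $(3-2\sqrt2)/4<0.043$ at $\sqrt2-1$ and decreases afterwards. Also $k_1(2/3)<0.203$ and $k_2(2/3)=1/30$. Treating $\kappa\le2/3$ and $\kappa\ge2/3$ separately, we find $k_1+k_2<0.246$. Thus
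$$W\exp L\le0.246+0.274L\le0.248(1+L+L^2/2)\le0.248\exp L .$$
The middle inequality holds because $0.002-0.026L+0.124L^2$ has negative discriminant. This finishes the proof of (iii).

7) For (v), we encode an arbitrary triple $P=(\lambda,\mu,B)$ in a linear system. Given $\tau>0$, let
$$A_c=\begin{pmatrix}1&0&-\tau\lambda^T\\0&I&-B\\0&0&I\end{pmatrix},\quad
\Delta=\begin{pmatrix}0&\tau e^T&0\\0&0&0\\0&0&0\end{pmatrix},\quad
b_c=\begin{pmatrix}0\\\tau\mu\\0\end{pmatrix},\quad
\delta=\begin{pmatrix}0\\0\\\tau e\end{pmatrix}.$$
By back substitution, the first entries of the points of $\Sigma$ are the numbers $\tau^2(\lambda^Ty+z^T(\mu+By))$ with $|y|\le e$, $|z|\le e$. The matrix $R$ arises from $A_c$ by negating the off-diagonal blocks. Hence $c=b_c$, $G=\Delta$, $G^2=0$, $M=I+\Delta$ and $N=\Delta$. It follows that
$$\max_{x\in\Sigma}x_1=\tau^2\operatorname{opt}P,\qquad (Na)_1=\tau^2\|B\|,\qquad NGd=0. \tag{15}$$
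In particular, the factor $4$ plays no role for these systems, and their radii are as small as we wish.

The upper bound on $x_1$ given by (A) is $\tau^2(e^T|\lambda|+e^T|\mu|+\|B\|)$. For the scalars $\lambda=\mu=1$, $B=-1$ it equals $3\tau^2$, whereas $\operatorname{opt}P=1$. So (A) requires $\theta=2$.

By (15), an algorithm that achieves (4) determines $\operatorname{opt}P$ from above, with error at most $\theta\|B\|$, for every rational triple $P$. Consider $m$ equations of the form $y_k=\pm y_l$ $(k\ne l)$ in sign variables. The largest number $K$ of simultaneously satisfiable equations is at least $m/2$. By Håstad [5], it is NP-hard to approximate $K$ within any fixed factor below $12/11$. Take $\lambda=\mu=0$, and let the entries of $By$ be the corresponding expressions $y_k\pm y_l$. Then $\operatorname{opt}P=2K$ and $\|B\|=2m\le4K$. The algorithm thus approximates $K$ within the factor $1+2\theta$, which proves the assertion for $\theta<1/22$.

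8) For $\theta<\gamma$, we use Raghavendra's theorem [6] in the following form. Fix a finite set $\Omega$ and a finite family $\Lambda$ of functions $\Omega^2\to[-1,1]$. An *instance* is a convex combination of functions from $\Lambda$, applied to ordered pairs of variables ranging over $\Omega$. Its *value* is its maximum over all assignments.

A *relaxed solution* consists of a unit vector $\xi$ and, for each variable $V$, mutually orthogonal vectors $\xi_{V,o}$ $(o\in\Omega)$ with sum $\xi$. It is required that $\langle\xi_{V,o},\xi_{V',o'}\rangle\ge0$ for each pair $(V,V')$ occurring in the instance. These inner products form a probability distribution on $\Omega^2$. The value of the relaxed solution is obtained by replacing each function by its expectation under that distribution.

The theorem assumes the Unique Games Conjecture. It says that if some instance has value $V_0$ and a relaxed solution of value $V_1>V_0$, then for every small $\varepsilon>0$ it is NP-hard to distinguish instances of value at least $V_1-\varepsilon$ from instances of value at most $V_0+\varepsilon$.

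Both $\operatorname{opt}$ and $\operatorname{sdp}$ are continuous, so there is a rational triple $P$ with $\|B\|=1$ and
$$\operatorname{sdp}P-\operatorname{opt}P>\theta .$$
We may assume that $B$ has no zero row or column. Indeed, deleting a zero row $j$ lowers $\operatorname{opt}P$ by exactly $|\mu_j|$ and $\operatorname{sdp}P$ by at most $|\mu_j|$, and columns are treated likewise.

Let $\Omega=\{-1,1\}^2$, and let $\Lambda$ consist of the functions
$$\pi_{jk}\big((z,y),(z',y')\big)=\kappa\Big(\operatorname{sgn}(B_{jk})\,zy'+\frac{\mu_jz}{\sum_l|B_{jl}|}+\frac{\lambda_ky'}{\sum_l|B_{lk}|}\Big)\qquad(B_{jk}\ne0).$$
Here $\kappa>0$ is a rational number small enough that all values lie in $[-1,1]$. The instance $\sum_{j,k}|B_{jk}|\pi_{jk}(Z_j,Y_k)$, in the variables $Z_j,Y_k$, has value $\kappa\operatorname{opt}P$.

Take vectors attaining $\operatorname{sdp}P$. Assign $(\xi\pm\zeta_j)/2$ to the values $(\pm1,1)$ of $Z_j$, assign $(\xi\pm\eta_k)/2$ to the values $(1,\pm1)$ of $Y_k$, and assign zero to all other values. This is a relaxed solution of value $\kappa\operatorname{sdp}P$. By the quoted theorem, it is NP-hard to determine the value of an instance over $\Lambda$ from above with error at most $\kappa\theta$.

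Now take any instance over $\Lambda$. Collect the first coordinates of its variables in a vector $z$, and the second coordinates in a vector $y$. The instance becomes $\lambda'^Ty+\mu'^Tz+z^TB'y$, and $\|B'\|\le\kappa$ because the weights sum to $1$. By part 7), an algorithm achieving (4) determines its value from above with error at most $\kappa\theta$. This proves (v). □

When $\Delta$ and $\delta$ are scaled by $\tau\to0$, each of $N,G,a,d$ in (4) is $O(\tau)$. The two terms of (4) are thus $O(\tau^2)$ and $O(\tau^3)$. If $c_j\ne0$ for all $j\ne i$, formula (B) overestimates $x_i$ by only $O(\tau^3)$. It costs one matrix product and $O(n^2)$ operations more than the bounds of [1]. For example, let
$$A_c=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad b_c=\begin{pmatrix}3\\-2\end{pmatrix},\qquad \Delta=0.01\,ee^T,\qquad \delta=0 .$$
To five decimals, the upper bounds on $x_1$ are $1.04211$ for (A) and $1.03971$ for (B), while the true maximum is $1.03960$.

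For wide intervals, (C) can gain an arbitrarily large factor. Let $A_c$ be a Hadamard matrix of order $n$, and let $b_c=0$, $\delta=e$ and $\Delta=(\tau/n)ee^T$ with $0<\tau<1$. Then $G=\Delta$, $\ell=e$, and (A) gives the upper bound $1/(1-\tau)$. The objective of $\operatorname{sdp}P_i^+$ is $\sum_jM_{ij}\langle\zeta_j,\sum_kR_{jk}\eta_k\rangle$, with $\zeta_i$ read as $\xi$. Since $R^TR=I/n$, the Cauchy–Schwarz inequality bounds it by
$$\Big(\sum_jM_{ij}^2\Big)^{1/2}=\Big(1+\frac{(1-\tau)^{-2}-1}{n}\Big)^{1/2}.$$
The true maximum is at least $(|R|\delta)_i=1$. Hence (C) is asymptotically exact as $n\to\infty$, whereas (A) is too large by a factor tending to $1/(1-\tau)$.

Hypothesis (1), the corrections $\alpha_i,\beta_i$ and the summation in part 2) are Rohn's [1]. For exact inverses, (A) is the enclosure of Hansen [7], Bliek [8] and Rohn [9], extended by Ning and Kearfott [10] and Neumaier [11]. It is the interval hull of the preconditioned system. No method that merely encloses the solution set of that system can therefore improve on it. This applies to the Gauss–Seidel and Krawczyk iterations for that system, and to Hladík's magnitude method [12]. Hansen's optimality result is the case $A_c=I$, $y=z$ of (iv). An earlier overestimation estimate for (A), due to Rohn, is in [13, Chapter 2], and the fixed points used in part 4) come from [14].

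The chord estimate behind (B) was used by Beaumont [15] in a linear programming method. In the Hadamard example, the chord relaxation over the box $[-d,d]$ given by (A) returns the same box, because $|R|(\Delta d+\delta)=d$. Hladík [16] used signs from a preliminary enclosure to refine bounds for parametric systems. When $\Sigma$ lies in one orthant, its hull is well known to be computable by linear programming, so the merit of (B) in that case is its closed form and its cost. Semidefinite enclosures for uncertain equations were given by Calafiore and El Ghaoui [17]. The semidefinite treatment of bilinear forms in signs, and the type of reduction that ends part 7), follow Alon and Naor [18]. We know of no earlier polynomial-time enclosure with a guarantee of the form (4) and $\theta<2$.

Rohn and Kreinovich [19] proved that computing exact bounds is NP-hard, and (v) is a quantitative counterpart of their result. It concerns the uniform constant in (4), not individual systems, and we have not determined the exact value of $\gamma$. The Unique Games Conjecture is due to Khot [20]. A proof has been announced in the preprint [21], but we keep it as a hypothesis, and it is used only in part 8).

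**References**

1. Rohn, J.: A perturbation theorem for linear equations. Technical Report V-1103, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague 2011.
2. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin 1988.
3. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc. SODA 2012; arXiv:1110.1064.
4. Plackett, R. L.: A reduction formula for normal multivariate integrals. Biometrika **41** (1954), 351–360.
5. Håstad, J.: Some optimal inapproximability results. J. ACM **48** (2001), 798–859.
6. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? Proc. STOC 2008, 245–254.
7. Hansen, E. R.: Bounding the solution of interval linear equations. SIAM J. Numer. Anal. **29** (1992), 1493–1503.
8. Bliek, C.: Computer Methods for Design Automation. PhD thesis, MIT 1992.
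9. Rohn, J.: Cheap and tight bounds: The recent result by E. Hansen can be made more efficient. Interval Computations **4** (1993), 13–21.
10. Ning, S., Kearfott, R. B.: A comparison of some methods for solving linear interval equations. SIAM J. Numer. Anal. **34** (1997), 1289–1305.
11. Neumaier, A.: A simple derivation of the Hansen–Bliek–Rohn–Ning–Kearfott enclosure for linear interval equations. Reliable Computing **5** (1999), 131–136.
12. Hladík, M.: A new operator and method for solving interval linear equations. arXiv:1306.6739.
13. Fiedler, M., Nedoma, J., Ramík, J., Rohn, J., Zimmermann, K.: Linear Optimization Problems with Inexact Data. Springer, New York 2006.
14. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126** (1989), 39–78.
15. Beaumont, O.: Solving interval linear systems with linear programming techniques. Linear Algebra Appl. **281** (1998), 293–309.
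16. Hladík, M.: Enclosures for the solution set of parametric interval linear systems. Int. J. Appl. Math. Comput. Sci. **22** (2012), 561–574.
17. Calafiore, G., El Ghaoui, L.: Ellipsoidal bounds for uncertain linear equations and dynamical systems. Automatica **40** (2004), 773–787.
18. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35** (2006), 787–803.
19. Rohn, J., Kreinovich, V.: Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard. SIAM J. Matrix Anal. Appl. **16** (1995), 415–420.
20. Khot, S.: On the power of unique 2-prover 1-round games. Proc. STOC 2002, 767–775.
21. OpenAI: The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
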